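# On Morse–Sard Theorems for Robust Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the objective values of the points satisfying the robust KKT conditions of Kuroiwa and Lee must form a set of measure zero, the uncertainty sets being arbitrary compact convex sets. Consider unconstrained problems with $n$ variables, $l$ objectives and $p_i$ uncertain parameters in the $i$th objective, and put $D=\sum_i(p_i-1)$. The conclusion holds for all real analytic data if and only if $n\le l+1$ or $D\le2$. It holds for all $C^\infty$ data if and only if $n\le l+1$ or $D\le1$. In the remaining cases the KKT values can fill an open set. We also find the exact thresholds for constrained problems and, under concave uncertainty, for the genericity of the extended Mangasarian–Fromovitz constraint qualification. For analytic data in any dimensions, the KKT values have Hausdorff dimension at most $l-1$ after almost every translation of the uncertainty sets.

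*2020 Mathematics Subject Classification.* 90C29, 90C17, 90C46, 58K05.

*Key words.* Robust multiobjective optimization, KKT values, Morse–Sard theorem, Hausdorff dimension, constraint qualification.

## 1. Introduction and preliminaries

We write $\langle x,y\rangle$ and $|x|$ for the Euclidean inner product and norm, $\mathcal H^s$ for Hausdorff measure, and $\dim$ for Hausdorff dimension. A set is *null* if it has Lebesgue measure zero. The gradients of $f(x,u)$ in $x$ and in $u$ are $\nabla_1f$ and $\nabla_2f$. The letter $C$ denotes constants which may change from line to line.

Our object is the uncertain multiobjective problem

$$\text{(UMP)}\qquad\begin{array}{ll}\text{minimize}&(f_1(x,u_1),\dots,f_l(x,u_l))\\ \text{subject to}&f_j(x,u_j)\le0,\quad j=l+1,\dots,l+m.\end{array}$$

Here $x\in\mathbb R^n$, and $u_i$ ranges over a nonempty compact convex set $\mathcal U_i\subset\mathbb R^{p_i}$, $p_i\ge1$. We put $N=l+m$ and call $(n,l,m,p_1,\dots,p_N)$ the *type* of the problem. The functions $f_i:\mathbb R^n\times\mathbb R^{p_i}\to\mathbb R$ are its *data*. They are at least $C^2$, and smoothness always refers to both arguments jointly. With $\varphi_i(x)=\max_{u_i\in\mathcal U_i}f_i(x,u_i)$, the robust counterpart is

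$$\text{(RMP)}\qquad\text{minimize }\Phi(x)=(\varphi_1(x),\dots,\varphi_l(x))\quad\text{on }F=\{x:\varphi_j(x)\le0,\ j>l\}.$$

A point $\bar x\in F$ is *weakly robust efficient* if no $x\in F$ has $\varphi_i(x)<\varphi_i(\bar x)$ for all $i\le l$. The extended Mangasarian–Fromovitz constraint qualification (EMFCQ) holds at $x\in F$ if some direction $d$ satisfies $\langle\nabla_1f_j(x,u_j),d\rangle<0$ whenever $j>l$, $u_j\in\mathcal U_j$ and $f_j(x,u_j)=0$.

We call $(x,u,\lambda)\in F\times\prod_i\mathcal U_i\times\mathbb R^N_+$ a *KKT triple* if

$$\begin{gathered}\sum_{i=1}^N\lambda_i\nabla_1f_i(x,u_i)=0,\qquad\sum_{i=1}^l\lambda_i=1,\\ f_i(x,u_i)=\varphi_i(x)\ \ (i\le N),\qquad\lambda_j\varphi_j(x)=0\ \ (j>l).\end{gathered}\tag{1}$$

The vector $\Phi(x)$ is then a *KKT value*, and $\mathcal K\subset\mathbb R^l$ denotes the set of all KKT values. Kuroiwa and Lee [12, Theorem 3.7 and its proof] showed that, if all $f_i(x,\cdot)$ are concave, every weakly robust efficient point at which (EMFCQ) holds belongs to a KKT triple. The special feature of (1) is that a single scenario $u_i$ suffices for each function.

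How much do these conditions exclude? The weakly robust efficient values lie on a Lipschitz graph of dimension $l-1$, because no two of them differ by a positive vector. One would like $\mathcal K$ to be thin as well. Without uncertainty, and for $C^\infty$ data, the Morse–Sard theorem [15] shows that $\mathcal K$ is null. It also shows that constraint qualifications hold for almost all right-hand sides [16].

Nonsmooth Sard theorems are known for definable problems [11]; see also [2, 4]. Barbet, Dambrine, Daniilidis and Rifford [1] proved such theorems for selections of smooth maps and for envelopes of smooth families, with applications to semi-infinite and Pareto optimization. These results do not cover arbitrary convex uncertainty sets. In low dimensions, Sard theorems are known for differences of convex functions on $\mathbb R^2$ [14] and for distance functions on $\mathbb R^3$ [7, 8]. Generic linear perturbations of smooth strongly convex multiobjective problems are studied in [10].

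In this paper we find all types for which $\mathcal K$ must be null (Theorem 3.3). For $m=0$ and $D=\sum_i(p_i-1)$, the answer is as follows.

| Data | $\mathcal K$ is null for every problem of the type if and only if |
|---|---|
| polynomial, or real analytic | $n\le l+1$ or $D\le2$ |
| $C^\infty$ | $n\le l+1$ or $D\le1$ |

Thus one analytic objective with three uncertain parameters obeys the theorem in any number of variables, while a $C^\infty$ one need not. Three quadratic objectives in five variables, with planar uncertainty sets, can have an open set of KKT values. The second alternative in the table depends on the single-scenario form of (1) (Example 3.4).

We also prove two results valid in all dimensions. Theorem 2.4 bounds $\dim\mathcal K$, for $C^\infty$ data and independently of $n$, in terms of the smoothness of the uncertainty sets. Theorem 2.5 shows, for analytic data, that almost every translation of these sets gives $\dim\mathcal K\le l-1$. Corollary 3.5 treats (EMFCQ).

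We use the following standard facts. *Definable* means definable in the o-minimal structure $\mathbb R_{\rm an}$, which is generated by polynomials and by restrictions of analytic functions to compact cubes. For (D1)–(D3), see [3, Section 4].

* **(D1)** A definable family of nonempty sets has a definable selection.
* **(D2)** If $\psi(c,\theta)$ is a definable real function, $\theta\in\mathbb R$, there is $M$ such that, for every $c$, the domain of $\psi(c,\cdot)$ is a union of at most $M$ points and at most $M$ open intervals on which $\psi(c,\cdot)$ is $C^1$ and monotone.
* **(D3)** The domain of a definable map is a finite union of $C^2$ manifolds on each of which the map is $C^2$ and has constant rank.
* **(F1)** [6, 3.2.22] Almost every fibre of a Lipschitz map $\mathbb R^{l+1}\to\mathbb R^{l-1}$ is covered by an $\mathcal H^2$-null set and countably many Lipschitz images of $\mathbb R^2$.
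* **(F2)** [6, 2.10.25] If $s\ge0$ and $A\subset\mathbb R^p\times\mathbb R^l$ has $\sigma$-finite $\mathcal H^{p+s}$ measure, then $\{y:(a,y)\in A\}$ has $\sigma$-finite $\mathcal H^s$ measure for almost every $a\in\mathbb R^p$.

## 2. Dimension estimates for robust KKT values

For $J\subset\{l+1,\dots,N\}$ put

$$I_J=\{1,\dots,l\}\cup J,\qquad n_J=n-|J|-l+1,\qquad D_J=\sum_{i\in I_J}(p_i-1).$$

A *$J$-triple* is a KKT triple for which $\lambda_i=0$ outside $I_J$, $\varphi_j(x)=0$ for $j\in J$, and the vectors $\nabla_1f_j(x,u_j)$, $j\in J$, are linearly independent. Let $\mathcal K_J$ be the set of values of $J$-triples. Carathéodory's theorem for cones, applied to $\sum_{j>l}\lambda_j\nabla_1f_j$, gives

$$\mathcal K=\bigcup_J\mathcal K_J.\tag{2}$$

We first estimate $\mathcal K_J$ in terms of the number of decision variables.

**Theorem 2.1.** *For $C^2$ data and $|J|\le n$, we have $\dim\mathcal K_J\le l-1+n_J/2$. If $n_J\le2$, then $\mathcal K_J$ is null.*

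*Proof.* The $J$-triples form a locally compact subset of a Euclidean space. It therefore suffices to treat a small compact neighbourhood of one $J$-triple. Splitting it into $l$ parts and relabelling the objectives, we may assume $\lambda_l\ge1/l$.

Take two such triples $(x,u,\lambda)$ and $(x',u',\lambda')$. Since $\varphi_i(x')\ge f_i(x',u_i)$,

$$\varphi_i(x')\ge\varphi_i(x)+\langle\nabla_1f_i(x,u_i),x'-x\rangle-C|x'-x|^2.\tag{3}$$

Let $\xi_j$ be the value of $\nabla_1f_j$ at the central triple. For $j\in J$, inequality (3) and its counterpart with the triples interchanged give
$$|\langle\xi_j,x'-x\rangle|\le\eta|x'-x|,$$
where $\eta$ tends to zero as the neighbourhood shrinks. The $\xi_j$ are independent. Hence, for small $\eta$, projection onto their orthogonal complement is bi-Lipschitz on the set of points $x$ under consideration.

The corresponding values thus form a set $y(E)$, where $E\subset\mathbb R^d$ is compact, $d=n-|J|$, and $y$ is Lipschitz. Put $\hat y=(y_1,\dots,y_{l-1})$. Multiply (3) by $\lambda_i$, sum, and use (1). Doing the same with the triples interchanged, we obtain

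$$|y_l(z)-y_l(z')|\le C\big(|z-z'|^2+|\hat y(z)-\hat y(z')|\big),\qquad z,z'\in E.\tag{4}$$

Cover $E$ by $Cr^{-d}$ cubes of side $r$. The $\hat y$-image of each part is covered by $Cr^{-(l-1)}$ cubes of side $r^2$. Over each of these, $y_l$ varies by at most $Cr^2$. Therefore
$$\dim y(E)\le(d+l-1)/2=l-1+n_J/2.$$

It remains to prove that $y(E)$ is null when $n_J=2$, that is, $d=l+1$. Extend $\hat y$ to a Lipschitz map on $\mathbb R^{l+1}$. On the intersection of $E$ with a fibre of $\hat y$, (4) reads $|y_l(z)-y_l(z')|\le C|z-z'|^2$. Such a function sends $\mathcal H^2$-null sets to null sets. By (F1) and Fubini's theorem, it is enough to prove the following claim.

*If $G\subset\mathbb R^2$ is compact and $|v(z)-v(z')|\le C|z-z'|^2$ on $G$, then $v(G)$ is null.*

The points of $G$ which are not density points have null image. Let $z$ be a density point and $M$ a positive integer. For all small $r$, every point of the ball $B(z,r)$ is within $r/M$ of $G$. Any $z'\in G\cap B(z,r)$ is then joined to $z$ by $M$ steps in $G$ of length at most $3r/M$. Hence $|v(z')-v(z)|\le9Cr^2/M$. By the $5r$-covering lemma, the image of the density points has outer measure at most $C'/M$. Let $M\to\infty$. ∎

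Next we give an estimate independent of $n$. For $3\le k\le\infty$, we say that a compact convex set is *of class $k$* if its boundary is a countable union of $C^k$ submanifolds. By convention, **every** compact convex set is of class 2. Polytopes, ellipsoids and all other semialgebraic compact convex sets are of class $\infty$.

A *normal pair* of $\mathcal U\subset\mathbb R^p$ is a pair $(u,\nu)$ with $|\nu|\in\{0,1\}$ such that $u$ maximizes $\langle\nu,\cdot\rangle$ on $\mathcal U$. A *patch of degree $k$* is a pair $(P,\tau)$, where $P:\mathbb R^p\to\mathbb R^p$ is polynomial of degree at most $k$ and $\tau\in\{0,1\}$. The patch *$\varepsilon$-captures* $(u,\nu)$ if, for some $s\in[-1,1]^p$,

$$|P(s)-\tau\nu-u|\le\varepsilon,\qquad|DP(s)^T\nu|\le\varepsilon.\tag{5}$$

For $k=2$, the next lemma is a variant of Dudley's approximation of convex bodies [5].

**Lemma 2.2.** *Let $\mathcal U\subset\mathbb R^p$ be of class $k<\infty$. Its normal pairs form a countable union of sets, each of which is $\varepsilon$-captured by $O(\varepsilon^{-(p-1)/k})$ patches of degree $k$ as $\varepsilon\to0$. If $p\ge2$, then $O$ can be replaced by $o$.*

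*Proof.* One linear patch captures all pairs with $\nu=0$, and one constant patch captures all pairs at a given point $u$. This settles the case $p=1$ and all boundary submanifolds of dimension zero.

The other pairs lie in countably many sets of the form

$$\{(w(z)-\tau\nu,\nu):z\in[0,1]^d,\ |\nu|=1,\ Dw(z)^T\nu=0\},\tag{6}$$

where $1\le d\le p-1$ and $w$ has Lipschitz derivatives of order $k-1$. For $k\ge3$, take $\tau=0$ and parametrize the boundary submanifolds. For $k=2$, take $\tau=1$ and parametrize $\{w:\operatorname{dist}(w,\mathcal U)=1\}$. This is a $C^{1,1}$ hypersurface, because the squared distance has a Lipschitz gradient which does not vanish on it. It contains $u+\nu$ and has normal $\nu$ there.

Call a cube with centre $z_0$ and half-side $r$ *good* if some polynomial map $T$ of degree at most $k$ satisfies
$$|w-T|\le\varepsilon,\qquad r\|Dw-DT\|\le\varepsilon$$
on it. The patch $P(s)=T(z_0+r(s_1,\dots,s_d))$ then captures the part of (6) over that cube. By Taylor's formula, there is $C_0>0$ such that every cube with $C_0r^k\le\varepsilon$ is good.

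Fix a positive integer $M$. For small $\varepsilon$, divide $[0,1]^d$ into equal cubes with $r$ as large as possible subject to $C_0(r/M)^k\le\varepsilon$. By Rademacher's theorem, $D^{k-1}w$ is differentiable at almost every $z$. For the Taylor polynomial of degree $k$ at such a point, both errors above are $o(r^k)=o(\varepsilon)$. So the cube containing $z$ is good for all small $\varepsilon$. By dominated convergence, the proportion of bad cubes tends to zero.

Divide each bad cube into $M^d$ equal cubes, all of which are good. The total number of cubes is at most $C(M^{-d}+o(1))\varepsilon^{-d/k}$, with $C$ independent of $M$. Since $M$ is arbitrary, the lemma follows. ∎

The next proof adapts Yomdin's method of polynomial approximation and near-critical values [18, 19].

**Lemma 2.3.** *Suppose that the data are $C^\infty$ and $\eta>0$, or that they are real analytic and $\eta=0$. Fix $J$, $R$ and $k$. Let $0<\varepsilon<1$, and let $(P_i,\tau_i)$, $i\in I_J$, be patches of degree $k$. For a $J$-triple, let $\nu_i$ be the unit vector in the direction of $\nabla_2f_i(x,u_i)$, or zero if this gradient vanishes.*

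*Consider the $J$-triples with $|x|,|\lambda|\le R$ for which each $(u_i,\nu_i)$, $i\in I_J$, is $\varepsilon$-captured by $(P_i,\tau_i)$. Their values are covered by $C\varepsilon^{1-l-\eta}$ balls of radius $\varepsilon$, where $C$ does not depend on $\varepsilon$ or on the patches.*

*Proof.* All indices below lie in $I_J$. Take $s_i$ as in (5) and put $\tilde u_i=P_i(s_i)-\tau_i\nu_i$. The points $(x,\tilde u)$ lie in a fixed compact cube $Q_0$, of dimension $n'$, say.

In the $C^\infty$ case, choose an integer $r>n'/\eta$ and divide $Q_0$ into at most $C\varepsilon^{-\eta}$ cubes $Q$ of side at most $\varepsilon^{1/r}$. On each $Q$, let $h_i$ be the Taylor polynomial of $f_i$ of degree $r$ at the centre. In the analytic case, take $Q=Q_0$ and $h_i=f_i$. In both cases $\|h_i-f_i\|_{C^1(Q)}\le C\varepsilon$.

Fix $Q$. As before, we may restrict attention to $\lambda_l\ge1/l$. Let $Y$ be the resulting bounded set of values. It suffices to prove that its $\varepsilon$-neighbourhood has volume at most $C\varepsilon$.

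Let $y$ belong to this neighbourhood, and put $y_j=0$ for $j\in J$. Since $|\tilde u_i-u_i|\le\varepsilon$, the following system in the unknowns $x,\tilde u,s,\nu,\lambda,t,e$ has a solution, for a fixed constant $C_1$:

$$\begin{gathered}(x,\tilde u)\in Q,\quad s_i\in[-1,1]^{p_i},\quad|\nu_i|\in\{0,1\},\quad|\lambda|\le R,\quad\lambda_l\ge1/l,\quad0\le t_i\le C_1,\\ \tilde u_i=P_i(s_i)-\tau_i\nu_i,\qquad|DP_i(s_i)^T\nu_i|\le\varepsilon,\\ h_i(x,\tilde u_i)=y_i+e_i,\qquad|e_i|\le C_1\varepsilon,\\ \Big|\sum_i\lambda_i\nabla_1h_i(x,\tilde u_i)\Big|\le C_1\varepsilon,\qquad|\nabla_2h_i(x,\tilde u_i)-t_i\nu_i|\le C_1\varepsilon.\end{gathered}\tag{7}$$

The uncertainty sets do not occur in (7). These systems form one definable family, with parameters $y,\varepsilon,Q,\tau$ and the coefficients of the polynomials. By (D1), select a solution definably.

Fix all parameters except $\theta=y_l$, and let $T$ be the set of $\theta$ for which (7) is solvable. By (D2), apart from finitely many points, $T$ consists of at most $C$ intervals on which all coordinates of the selected solution are $C^1$ and monotone.

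On such an interval $|\nu_i|$ is constant. With primes denoting derivatives in $\theta$, it follows that
$$|\langle\nu_i,\tilde u_i'\rangle|=|\langle DP_i(s_i)^T\nu_i,s_i'\rangle|\le\varepsilon|s_i'|.$$
Differentiating $h_i=y_i+e_i$ and summing with weights $\lambda_i$ gives

$$\lambda_l+\sum_i\lambda_ie_i'=\Big\langle\sum_i\lambda_i\nabla_1h_i,x'\Big\rangle+\sum_i\lambda_i\langle\nabla_2h_i,\tilde u_i'\rangle.$$

Hence, by (7),

$$\frac1l\le C\sum_i|e_i'|+C\varepsilon\Big(|x'|+\sum_i|\tilde u_i'|+\sum_i|s_i'|\Big).$$

By monotonicity, the variation of $e_i$ on each interval is at most $2C_1\varepsilon$, and those of $x,\tilde u_i,s_i$ are at most $C$. Integration shows that $T$ has length at most $C\varepsilon$. Fubini's theorem gives the required volume bound. ∎

**Theorem 2.4.** *Let $\mathcal U_i$ be of class $k_i$, $2\le k_i\le\infty$, and put*
$$\Theta_J=\sum_{i\in I_J}\frac{p_i-1}{k_i}.$$

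(i) *If the data are $C^\infty$, then $\dim\mathcal K_J\le l-1+\Theta_J$.*

(ii) *If the data are real analytic, all $k_i$ are finite and $\Theta_J>0$, then $\mathcal H^{l-1+\Theta_J}(\mathcal K_J)=0$.*

*For arbitrary compact convex uncertainty sets, one may take $\Theta_J=D_J/2$.*

*Proof.* Suppose first that all $k_i$ are finite. Since $u_i$ maximizes $f_i(x,\cdot)$ on the convex set $\mathcal U_i$, the pair $(u_i,\nu_i)$ in Lemma 2.3 is a normal pair.

Divide the $J$-triples into countably many classes by fixing an integer $R$ and, for each $i\in I_J$, one of the sets in Lemma 2.2. Each class requires $O(\varepsilon^{-\Theta_J})$ combinations of patches, and $o(\varepsilon^{-\Theta_J})$ if $\Theta_J>0$.

By Lemma 2.3, its values are covered by $O(\varepsilon^{-(l-1+\Theta_J+\eta)})$ balls of radius $\varepsilon$ in case (i), for every $\eta>0$. In case (ii), $o(\varepsilon^{-(l-1+\Theta_J)})$ balls suffice. This proves both assertions. If some $k_i=\infty$ in (i), replace it by a finite $k$ and let $k\to\infty$. ∎

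We now let the nominal values of the uncertain parameters vary. Put $\bar p=\sum_{i=1}^Np_i$. For $a=(a_1,\dots,a_N)\in\mathbb R^{\bar p}$, let $\mathcal K(a)$ be the set of KKT values for the uncertainty sets $\mathcal U_i+a_i$. No nondegeneracy of the dependence on $u_i$ is assumed below. The proof combines a Legendre transformation with Minty's parametrization [13].

**Theorem 2.5.** *Let the data be real analytic and the $\mathcal U_i$ arbitrary compact convex sets. For almost every $a\in\mathbb R^{\bar p}$, the set $\mathcal K(a)$ has $\sigma$-finite $\mathcal H^{l-1}$ measure. In particular, $\dim\mathcal K(a)\le l-1$.*

*Proof.* Fix $J$ and a compact cube in the space of $(x,u,\lambda)$. Let $Z$ be the definable subset of this cube on which

$$\sum_{i\le l}\lambda_i=1,\quad\lambda_i=0\ (i\notin I_J),\quad f_j(x,u_j)=0\ (j\in J),\quad\sum_i\lambda_i\nabla_1f_i(x,u_i)=0.$$

Here $u$ is not restricted to any uncertainty set. Countably many such sets $Z$ contain all $J$-triples for all $a$. Define maps from $Z$ to $\mathbb R^{l+\bar p}$ by

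$$G=(\lambda_1,\dots,\lambda_l,\lambda_1\nabla_2f_1,\dots,\lambda_N\nabla_2f_N),\qquad W=(-f_1,\dots,-f_l,u_1,\dots,u_N).$$

By (D3) and the rank theorem, $Z$ is covered by countably many $C^2$ charts, with coordinates $(t,\tilde t)$ in a product of balls, on which $G=G(t)$ is an immersion in $t\in\mathbb R^\rho$. We may assume that $G$ and $W$ have bounded derivatives up to order two on each chart. The equations of $Z$ give

$$\langle G,dW\rangle=-\sum_{i=1}^N\lambda_i\,df_i+\sum_{i=1}^N\lambda_i\langle\nabla_2f_i,du_i\rangle=-\Big\langle\sum_i\lambda_i\nabla_1f_i,dx\Big\rangle=0.$$

Thus $S=\langle G,W\rangle$ satisfies $dS=\langle dG,W\rangle$. It follows that $S$ depends only on $t$, and that $\nabla S(t)=DG(t)^TW$.

Put $\mathcal B=\{0\}\times\prod_i\mathcal U_i$, and define the Lipschitz function
$$H(t)=\max_{B\in\mathcal B}\langle G(t),B\rangle-S(t).$$
Suppose that a point of the chart is a KKT triple for the translation $a$, with value $y$. Then $W=X+B$, where $X=(-y,a)$ and $B=(0,u-a)$. Since each $u_i$ is a worst-case scenario and $\lambda_i\ge0$, the point $B$ attains the maximum defining $H(t)$. With $\xi=DG(t)^TB-\nabla S(t)$, we obtain

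$$\langle G(t),X\rangle=-H(t),\qquad DG(t)^TX=-\xi.\tag{8}$$

As in (3), $H(t')\ge H(t)+\langle\xi,t'-t\rangle-C|t'-t|^2$. Two pairs $(t,\xi)$ and $(t',\xi')$ arising in this way therefore satisfy
$$\langle\xi-\xi',t-t'\rangle\ge-2C|t-t'|^2.$$
Hence $(t,\xi)$ is a Lipschitz function of $z=\xi+(2C+1)t\in\mathbb R^\rho$.

The immersion $G$ takes values in an affine hyperplane which misses the origin. So (8) is a linear system of rank $\rho+1$ in $X$. After refining the charts, a fixed minor of this order is bounded away from zero. Then $X$ is a locally Lipschitz function of $z$ and of $l+\bar p-\rho-1$ of its own coordinates.

Consequently, $\{(a,y):y\in\mathcal K(a)\}$ is covered by countably many Lipschitz images of subsets of $\mathbb R^{\bar p+l-1}$. Now apply (F2). ∎

## 3. Robust Morse–Sard theorems

We now construct examples matching the estimates of Section 2. They use sums of Cantor sets of critical values, a device from the classical counterexamples to Sard's theorem; see [9, 17]. For a set $A$ of positive integers, put

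$$E(A)=\Big\{\sum_{a\in A}\omega_a2^{-a}:\omega_a\in\{0,1\}\Big\}.$$

For disjoint sets, $E(A)+E(A')=E(A\cup A')$, and $E(\mathbb N)=[0,1]$. If $A$ has density $\alpha$, then $\dim E(A)\ge\alpha$, by the mass distribution principle applied to independent fair digits.

**Lemma 3.1.** *Let $A=\{a_1<a_2<\cdots\}$ and let $k\ge2$ be an integer with*

$$\sum_j2^{kj-a_j}j^{2k}<\infty.\tag{9}$$

*There is $h\in C^k(\mathbb R)$ such that every point of $E(A)$ equals $h(w)$ for some $w\in[0,1]$ with $h'(w)=0$. If (9) holds for every $k$, then $h$ can be taken $C^\infty$.*

*Proof.* Consider the compact set of points $w(\omega)=\sum_j\omega_j2^{-j}/j$, where $\omega_j\in\{0,1\}$. Two such points with different $j$th digits are at distance at least $2^{-j}/(j(j+1))$.

By mollification, there is a smooth function $\chi_j$ which equals $\omega_j$ near each $w(\omega)$ and satisfies $\|\chi_j\|_{C^k}\le C_k(2^jj^2)^k$ for every $k$. By (9), the series $h=\sum_j2^{-a_j}\chi_j$ converges in $C^k$. At $w(\omega)$ its value is $\sum_j\omega_j2^{-a_j}$ and its derivative is zero. ∎

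**Proposition 3.2.** *Fix a type and a set $J$. Let $k_i\ge2$ and $0\le e_i\le p_i-1$, $i\in I_J$, be integers. Put $e=\sum_ie_i$ and $\Theta=\sum_ie_i/k_i$, and assume $e\le n_J$. In each case below, there is a problem of this type, affine in the uncertain parameters and with $\mathcal U_i$ of class $k_i$ for $i\in I_J$, which has the stated properties.*

(a) *If $\Theta\le1$: the data are polynomials of degree at most two, and $\dim\mathcal K\ge l-1+\Theta$.*

(b) *If $\Theta>1$: the data are polynomials of degree at most two, and $\mathcal K$ has an interior point.*

(c) *If $\Theta=1$ and $e<n_J$: the data are $C^\infty$, and $\mathcal K$ has an interior point.*

*Proof.* As decision variables take $t\in\mathbb R^{I_J}$ with $\sum_it_i=0$, and $w_i\in\mathbb R^{e_i}$ for $i\in I_J$. This uses $l+|J|-1+e\le n$ variables. Number the coordinates of all the $w_i$ by $b=1,\dots,e$, and put $\kappa_b=k_i$ if coordinate $b$ belongs to $w_i$.

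*Choice of digits.* In case (b), partition $\mathbb N$ into periodic sets $A_b$ with the rational densities $1/(\kappa_b\Theta)<1/\kappa_b$. Each $A_b$ satisfies (9) with $k=\kappa_b$.

In cases (a) and (c), take disjoint sets $B_b$ with a common period $q$ and densities $1/\kappa_b$. Put

$$A_0=\bigcup_{\mu\ge1}\{q\mu^2+1,\dots,q\mu^2+q\},\qquad A_b=B_b\setminus A_0.$$

For some $\gamma>0$, the $j$th element of $A_b$ is at least $\kappa_bj+\gamma\sqrt j-C$, and the $j$th element of $A_0$ is at least $\gamma j^2$. Thus $A_b$ satisfies (9) with $k=\kappa_b$, and $A_0$ satisfies it for every $k$.

Put $A=\bigcup_{b\ge1}A_b$. It has density $\Theta$ in case (a). We have $A=\mathbb N$ in case (b), and $A\cup A_0=\mathbb N$ in case (c). Let $h_b$ be the function given by Lemma 3.1 for $A_b$.

*The problem.* Let $H_i\in C^{k_i}(\mathbb R^{e_i})$ have compact support and coincide near $[0,1]^{e_i}$ with $c\sum_bh_b(s_b)$, where $b$ runs over the coordinates of $w_i$. By taking the common factor $c>0$ small, we arrange that $|H_i|\le1$ and $\|D^2H_i\|\le1$. Choose $M>1$ so that $|s|^2<M-1$ on all the supports, and define

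$$\mathcal U_i=\Big\{(s,v)\in\mathbb R^{e_i}\times\mathbb R:\tfrac12|s|^2-M\le v\le H_i(s)-\tfrac12|s|^2\Big\},\tag{10}$$

$$f_i(x,(s,v))=t_i+\langle w_i,s\rangle+v-\tfrac12|w_i|^2.$$

Regard $\mathcal U_i$ as a subset of $\mathbb R^{p_i}$. It is compact and convex. Its relative boundary consists of two $C^{k_i}$ graphs and a sphere, so it is of class $k_i$. If $e_i=0$, then $H_i=0$ and $\mathcal U_i$ is a segment. For $j\notin I_J$, take $f_j=-1$ and $\mathcal U_j=\{0\}$.

The function $f_i$ increases with $v$. On the upper graph in (10), it equals the concave function
$$s\mapsto t_i+H_i(s)-\tfrac12|s-w_i|^2.$$
If $\nabla H_i(w_i)=0$, the worst case is therefore attained at $s=w_i$. There we have $\varphi_i(x)=t_i+H_i(w_i)$ and $\nabla_{w_i}f_i=0$.

Now let $y\in\mathbb R^l$ satisfy $\sum_{i\le l}y_i\in cE(A)$. Choose critical points $w_i$ of $H_i$ with $\sum_{i\in I_J}H_i(w_i)=\sum_{i\le l}y_i$. Put $y_j=0$ for $j\in J$, and $t_i=y_i-H_i(w_i)$. Then $\sum_it_i=0$, and (1) holds with $\lambda_i=1/l$ on $I_J$ and $\lambda_i=0$ elsewhere. Hence

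$$\mathcal K\supset\Big\{y:\sum_{i\le l}y_i\in cE(A)\Big\}.$$

This proves (a) and (b). In case (c), one more variable $w_0$ is available. Adding the $C^\infty$ term $ch_0(w_0)$ to $f_1$ replaces $E(A)$ by $E(A\cup A_0)=[0,1]$. ∎

Taking $e_i=p_i-1$ shows that the bound in Theorem 2.4(i) is attained when the $k_i$ are finite, $\Theta_J\le1$ and $n_J\ge D_J$, because the triples just constructed are $J$-triples. When some $k_i>2$ and $n_J<D_J$, we do not determine the best bound in general. For arbitrary convex sets, the answer is complete.

**Theorem 3.3 (Robust Morse–Sard theorem).** *Fix a type, allow arbitrary compact convex uncertainty sets, and put*
$$\delta=\max_J\min\{n_J,D_J\}.$$

(i) *The set $\mathcal K$ is null for every problem of this type with real analytic data if and only if $\delta\le2$. If $\delta\ge3$, it has an interior point for some problem whose data are polynomials of degree at most two.*

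(ii) *The set $\mathcal K$ is null for every problem of this type with $C^\infty$ data if and only if every $J$ satisfies $n_J\le2$ or $D_J\le1$. Otherwise it has an interior point for some such problem.*

(iii) *If $n\ge l-1$, then for either class of data the largest possible value of $\dim\mathcal K$ is*
$$\min\{l,\ l-1+\delta/2\}.$$

*All the examples can be taken affine in the uncertain parameters.*

*Proof.* We use (2), noting that $\mathcal K_J$ is empty for $|J|>n$, and take all $k_i=2$.

The set $\mathcal K_J$ is null if $n_J\le2$, by Theorem 2.1. By Theorem 2.4, it is also null if $D_J\le1$ and the data are $C^\infty$, or if $D_J=2$ and the data are analytic. This proves sufficiency in (i) and (ii).

If $n_J\ge3$ and $D_J\ge3$, apply Proposition 3.2(b) with $e=3$. If $n_J\ge3$ and $D_J\ge2$, apply Proposition 3.2(c) with $e=2$. This proves the remaining assertions of (i) and (ii).

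In (iii) we have $\delta\ge0$. The upper bound follows from Theorems 2.1 and 2.4(i). It is attained by Proposition 3.2(a) or (b), with $e=\delta$ and a maximizing set $J$. ∎

Without concavity in the uncertain parameters, necessary conditions involve several worst-case scenarios for each function, as in [12, Theorem 3.8]. The next example shows that Theorem 3.3 does not extend to such conditions.

**Example 3.4.** Let $l=1$, $m=0$, $p_1=2$ and $n=5$. For analytic data, Theorem 3.3 gives $\dim\mathcal K\le1/2$.

Let $h_1,h_2,h_3$ be the $C^2$ functions of Lemma 3.1 for the three residue classes modulo 3. Let $H$ be $c$ times a fixed compactly supported $C^2$ function which equals $h_b(s-4b)$ near $[4b,4b+1]$, $b=1,2,3$. Define $\mathcal U\subset\mathbb R^2$ from $H$ by (10).

Let $x=(z,t)$, where $z,t\in\mathbb R^3$ and $t_1+t_2+t_3=0$, and put $w_b=4b+\sin z_b$. Let $Q(x,\cdot)$ be the polynomial of degree at most five with $Q(x,w_b)=t_b$ and $\partial_sQ(x,w_b)=0$. The function

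$$f(x,(s,v))=v+\tfrac12s^2+Q(x,s)-\prod_{b=1}^3(s-w_b)^2$$

is real analytic.

Given $y\in[0,c/3]$, choose $z$ so that $H'(w_b)=0$ and $\sum_bH(w_b)=3y$, and put $t_b=y-H(w_b)$. Then $H+Q(x,\cdot)-y$ vanishes, together with its derivative, at each $w_b$. Its second derivative is $O(c)$ on $|s|^2\le M$. For small $c$, it is therefore at most $\min_b(s-w_b)^2\le\prod_b(s-w_b)^2$ there.

Thus $\varphi(x)=y$, and the three points of the upper boundary of $\mathcal U$ over the $w_b$ are worst-case scenarios. Differentiating $Q(x,w_b)=t_b$ shows that the corresponding gradients $\nabla_1f$ are $\nabla t_1,\nabla t_2,\nabla t_3$, whose sum is zero. Hence, with three scenarios allowed, the stationary values fill an interval.

Finally, we determine when (EMFCQ) is a generic assumption. Consider the constraint system

$$g_j(x,v_j)\le b_j\quad\text{for all }v_j\in\mathcal V_j,\qquad j=1,\dots,m,\tag{11}$$

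where $x\in\mathbb R^n$, the sets $\mathcal V_j\subset\mathbb R^{q_j}$ are nonempty, compact and convex, $q_j\ge1$, and each $g_j(x,\cdot)$ is concave on $\mathbb R^{q_j}$. Call (11) *generically qualified* if, for almost every $b\in\mathbb R^m$, (EMFCQ) holds at every feasible point.

**Corollary 3.5.** *Fix $n,m,q_1,\dots,q_m$.*

(i) *All systems (11) with real analytic data are generically qualified if and only if there is no $J\subset\{1,\dots,m\}$ with*
$$n\ge|J|+2\quad\text{and}\quad\sum_{j\in J}(q_j-1)\ge3.$$

(ii) *For $C^\infty$ data, the same equivalence holds with 3 replaced by 2.*

(iii) *Every system (11) with real analytic data is generically qualified after almost every translation of the sets $\mathcal V_j$.*

*Proof.* We first recall an observation from the proof of [12, Theorem 3.7]. On the convex set of worst-case scenarios at $x$, the function $v\mapsto\langle\nabla_1g_j(x,v),d\rangle$ is a limit of concave difference quotients. It is therefore concave for every $d$, and hence affine. So the gradients $\nabla_1g_j(x,v)$ at these scenarios form a compact convex set.

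Suppose that (EMFCQ) fails at a feasible point with active set $J$. By separation and this convexity, there are worst-case scenarios $v_j$ and weights $\lambda_j\ge0$, of sum one, with $\sum_{j\in J}\lambda_j\nabla_1g_j(x,v_j)=0$. Thus $(b_j)_{j\in J}$ is a KKT value of the unconstrained problem with objectives $g_j$, $j\in J$. Sufficiency in (i) and (ii) follows from Theorem 3.3, and (iii) follows from Theorem 2.5.

Conversely, suppose that a set $J$ as in (i) or (ii) exists. Theorem 3.3 provides functions $g_j$, $j\in J$, affine in $v_j$, whose KKT values contain a nonempty open set $O$. Put $g_j=0$ for $j\notin J$. Whenever $(b_j)_{j\in J}\in O$ and $b_j>0$ for $j\notin J$, the corresponding KKT point is feasible for (11) and violates (EMFCQ). ∎
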